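# The Optimal Noise for Bounded Mechanisms in Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A bounded mechanism redraws its noise until the output is a valid answer. With Laplace noise, this costs up to a factor of two in scale. We ask how much of that cost can be removed by choosing a different noise distribution. For scalar queries, we show that a two-sided Gumbel distribution is private on every interval without recalibration, and has the smallest tails of any noise with this property. Its variance exceeds that of the unbounded Laplace mechanism by 28%, compared with up to 300% for the bounded Laplace mechanism. For vector queries on convex domains, the best possible factor tends, as the dimension grows, to exactly $3/2$ for $\ell_2$ sensitivity and exactly $2$ for $\ell_1$ and $\ell_\infty$ sensitivity. The lower bounds assume no symmetry, smoothness or log-concavity.

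## 1 Introduction

The answer to a query often lies in a publicly known domain. Variances are positive, proportions lie in $[0,1]$, and the cells of a table obey linear inequalities. *Bounding* keeps a noisy answer in such a domain by discarding invalid outputs and drawing again. Unlike projection onto the domain, it places no mass on the boundary.

Bounding has a privacy cost, because the probability of accepting a draw depends on the true answer. Holohan, Antonatos, Braghin and Mac Aonghusa [9] calculated how far the scale of Laplace noise must be raised to pay for this on an interval.

**Example 1.1.** Take a query of sensitivity $1$ with values in a long interval, and let $\epsilon=0.1$. The ordinary Laplace mechanism uses noise of variance $200$. The bounded Laplace mechanism of [9] needs variance about $761$. The mechanism of Section 3 is also bounded and has the same guarantee, but its noise has variance about $255$.

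Most of the cost in this example is therefore due to the shape of the noise. This raises a question: *which noise is best if it is going to be bounded?* We look for a single distribution that is private on every convex domain, so that no calculation specific to the domain is needed.

**Example 1.2.** Suppose that a $d$-dimensional mean must be released inside a given convex set. The $K$-norm mechanism [8], the vector analogue of the Laplace mechanism, has mean error $d\,\Delta Q/\epsilon$. The standard way to bound it is to halve $\epsilon$ first [6, 14], which doubles the noise.

We answer the question exactly for scalar queries (Theorem 3.4). In the setting of Example 1.2, we show that flattening the centre of the noise density reduces the factor $2$ to $3/2+o(1)$ for Euclidean sensitivity. No noise improves on $3/2$ in any norm, and no noise improves on $2$ in $\ell_1$ or $\ell_\infty$. These are the only two $\ell_p$ norms for which doubling is asymptotically necessary (Corollary 4.5).

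The longer proofs are outlined where they arise and written out in the Appendix.

## 2 Preliminaries

Our notation extends that of [9]. Fix a norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$ and closed balls $B(z,r)$. We write $|A|$ for the volume of a set, and $t_\pm=\max\{\pm t,0\}$. A *domain* is a compact convex set $D$ with non-empty interior. Queries take values in $D$, and their sensitivity $\Delta Q$ is measured in $\|\cdot\|$.

A *noise* is a random vector $Z$ with a positive density $f$ on $\mathbb R^d$. We denote its law by $\mu$. Given the true answer $q\in D$, the bounded mechanism $W_q$ has the law of $q+bZ$ conditioned to lie in $D$. We always take $b=\Delta Q/\epsilon$, so any further increase in scale is counted as part of $Z$.

Since we consider all domains, we may choose units in which $b=1$, that is, $\Delta Q=\epsilon$. Then $W_q$ has density $f(x-q)/C_q$ on $D$, where $C_q=\mu(D-q)$.

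**Definition 2.1 (Boundable Noise).** A noise is *$\epsilon$-boundable* if
$$\mathbb P(W_q\in A)\le e^\epsilon\,\mathbb P(W_{q'}\in A)$$
for every domain $D$, every measurable $A$, and all $q,q'\in D$ with $\|q-q'\|\le\epsilon$. It is *boundable* if it is $\epsilon$-boundable for every $\epsilon>0$.

The $K$-norm noise $f(z)\propto e^{-\|z\|}$ has $\mathbb E\|Z\|=d$. The doubled noise $f(z)\propto e^{-\|z\|/2}$ is boundable, since $f(x-q)$ and $C_q$ each change by a factor of at most $e^{\|q-q'\|/2}$.

## 3 Bounded Gumbel Mechanism

For scalar queries, we join the upper half of a Gumbel distribution with median zero to its mirror image.

**Definition 3.1 (Two-Sided Gumbel Noise).** Let $G$ be the symmetric random variable with $\mathbb P(G\le x)=2^{-e^{-x}}$ for $x\ge0$. Its density is
$$g(x)=(\log 2)\,e^{-|x|}\,2^{-e^{-|x|}}.$$
The *bounded Gumbel mechanism* is the bounded mechanism with noise $G$.

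**Remark 1:** The quantile of $G$ at $p\ge\frac12$ is $-\log(-\log_2p)$, so inverse transform sampling on an interval is available in closed form.

**Remark 2:** Expanding the tail and integrating gives
$$\mathbb E|G|^n=2\,n!\sum_{k\ge1}\frac{(-1)^{k+1}(\log2)^k}{k^n\,k!}\qquad(n\ge1).$$
Thus $\mathbb E|G|\approx1.179$ and $\mathbb EG^2\approx2.555$. The values for unit Laplace noise are $1$ and $2$.

### 3.1 Preliminary Results

Both lemmas below hold in any dimension. The first is a test for boundability.

**Lemma 3.2.** *Let $f=e^{-\Phi}$ with $\Phi$ Lipschitz. Suppose that*
$$\big\|\nabla\Phi(x)-\mathbb E[\nabla\Phi(Z)\mid Z\in K]\big\|_*\le1\tag{1}$$
*for every domain $K$ and every $x\in K$ at which $\Phi$ is differentiable. Then $Z$ is boundable.*

*Proof.* Fix $x\in D$. The function $q\mapsto\log(f(x-q)/C_q)$ is Lipschitz on $\mathbb R^d$. At almost every $q$, its gradient is $\nabla\Phi(x-q)-\mathbb E[\nabla\Phi(Z)\mid Z\in D-q]$. By (1), it is $1$-Lipschitz. ∎

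The second lemma relates the size of the noise to the error of the released value.

**Lemma 3.3.** *For every noise and every $t\ge0$,*
$$\sup_{D,\ q\in D}\mathbb P(\|W_q-q\|>t)\ge\mathbb P(\|Z\|>t),$$
*with equality if $f(z)$ depends only on $\|z\|$. The same holds for moments in place of tails.*

*Proof.* For the inequality, let $D$ increase to $\mathbb R^d$. If $f$ depends only on the norm, then $\|Z\|$ is independent of $Z/\|Z\|$. Given the direction, the event $Z\in D-q$ is an upper bound on $\|Z\|$. Conditioning on it makes $\|Z\|$ stochastically smaller. ∎

### 3.2 Main Result

**Theorem 3.4.** *Let $d=1$.*

*(i) The noise $G$ is boundable.*

*(ii) If $Z$ is $\epsilon$-boundable, then $\mathbb P(|Z|>t)\ge\mathbb P(|G|>t)$ for $t=\epsilon,2\epsilon,3\epsilon,\dots$*

*(iii) If $Z$ is boundable, this inequality holds for every $t>0$. Equality for every $t$ holds only if $Z$ has the law of $G$.*

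*Proof outline (see Section A.1).* Let $F$ be the distribution function of the noise. Privacy at the upper endpoint of a long interval prevents $f/F$ from decaying faster than $e^{-x}$. Integrating gives $F(t)\le F(0)^{e^{-t}}$, and the lower endpoint gives the mirrored bound. The noise $G$ attains both. Since $g$ is log-concave, these endpoints are also its worst cases in (1). ∎

**Discussion:** By Lemma 3.3, the bounded Gumbel mechanism minimises every worst-case error probability at once among boundable noises. The optimal variance is $2.555\,b^2$ to three decimal places, so the Laplace variance $2b^2$ cannot be recovered.

On a long interval, the calibration of [9] tends to the scale $\Delta Q/\epsilon'$, where $e^{\epsilon'}=(1+e^\epsilon)/2$. The table compares noise variances in this limit, in units of $(\Delta Q/\epsilon)^2$.

| $\epsilon$ | $\to0$ | $0.1$ | $1$ | $2$ | $5$ |
|---|---|---|---|---|---|
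| Bounded Laplace [9] | 8 | 7.61 | 5.20 | 3.89 | 2.69 |
| Bounded Gumbel | 2.55 | 2.55 | 2.55 | 2.55 | 2.55 |

Noise tuned to one value of $\epsilon$ can do better than $G$, as the calibrated Laplace noise does beyond $\epsilon\approx6$. Part (ii) limits the gain. It implies $\mathbb P(|Z|>t)\ge\mathbb P(|G|>t+\epsilon)$, so no error quantile improves by more than $\Delta Q$.

Finally, $(\epsilon-\log(1-\delta))$-differential privacy implies $(\epsilon,\delta)$-differential privacy. The bounded Gumbel mechanism may therefore use the scale $\Delta Q/(\epsilon-\log(1-\delta))$, denoted $b_0$ in [9], with no fixed point to compute.

## 4 Calculating the Cost in Higher Dimensions

For vector queries we measure the cost of bounding by
$$\kappa_\epsilon(\|\cdot\|)=\frac1d\ \inf_{Z\ \epsilon\text{-boundable}}\ \ \sup_{D,\ q\in D}\mathbb E\|W_q-q\|.$$
This is the best worst-case error relative to the unbounded $K$-norm mechanism. Doubling gives $\kappa_\epsilon\le2$. To improve on it, we make the density constant on a large ball.

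**Definition 4.1 (Plateau Noise).** Let $\gamma$ be the supremum of $\|\xi-m\|_*$ over all $\theta,\xi,m$ such that
$$\|\theta\|=\|\xi\|_*=\langle\xi,\theta\rangle=1,\qquad\|m\|_*+\langle m,\theta\rangle_-\le1.\tag{2}$$
The *plateau noise* has density proportional to $\exp\big(-(\|z\|/\gamma-d)_+\big)$.

The choice $m=-\xi/2$ and the triangle inequality show that $3/2\le\gamma\le2$. The next two results are proved in Sections A.2 and A.3.

**Lemma 4.2.** *For $\ell_2$ we have $\gamma=3/2$. For $\ell_p$ with $1<p<\infty$ we have $\gamma\le2-\sigma_p$, where $\sigma_p>0$ does not depend on $d$.*

**Theorem 4.3.** *The plateau noise is boundable, and $\mathbb E\|Z\|\le\gamma(d+\sqrt d)$. For $\ell_2$ it has $\mathbb E\|Z\|<2d$ in every dimension.*

The lower bounds apply even to noise tuned to a single $\epsilon$, and they hold with overwhelming probability.

**Theorem 4.4.** *Let $Z$ be $\epsilon$-boundable. Suppose that either*

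*(i) the norm is arbitrary and $0<\rho<3/2$, or*

*(ii) the norm is $\ell_1$ or $\ell_\infty$ and $0<\rho<2$.*

*Then*
$$\mathbb P(\|Z\|\le\rho d)\le(2de^\epsilon)^L\,e^{-c_\rho d},$$
*where $L$ is an absolute constant and $c_\rho>0$ depends only on $\rho$.*

*Proof outline (see Sections A.4 and A.5).* We test privacy on thin domains built from the true answer and two likely noise values $x$ and $y$. Moving the true answer a distance of order $d$ lowers the density at $x$ and raises the normalisation constant. For (i), optimal transport pairs $x$ with a point $y$ that plays the role of $-x$. For (ii), we take $x$ and $y$ independently and choose the displacement coordinate by coordinate. ∎

**Corollary 4.5.** *For every fixed $\epsilon>0$, as $d\to\infty$,*
$$\kappa_\epsilon(\ell_2)\to\tfrac32,\qquad\kappa_\epsilon(\ell_1)\to2,\qquad\kappa_\epsilon(\ell_\infty)\to2.$$
*For $1<p<\infty$, we have $\frac32-o(1)\le\kappa_\epsilon(\ell_p)\le2-\sigma_p+o(1)$.*

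*Proof.* Theorem 4.4 gives $\mathbb E\|Z\|\ge(1-o(1))\rho d$ for each permitted $\rho$, uniformly in $Z$. The upper bounds come from Lemma 4.2, Theorem 4.3 and doubling. Lemma 3.3 transfers all of them to $W_q$. ∎

**Discussion:** The value $3/2$ has an informal explanation. Noise concentrated at radius $R$ needs a logarithmic slope of about $d/R$ there. A thin cone across its bulk has length $2R$, so the logarithm of its normalisation constant changes at rate $d/(2R)$. These two rates must sum to at most $1$.

The shape of the domain matters in (ii). If only boxes are allowed, independent bounded Gumbel coordinates are private for $\ell_1$ sensitivity and have mean error at most $1.179\,d$.

## 5 Related Work

The closest work is [9], which fixes Laplace noise and optimises its scale on a given interval. In [3], Laplace noise is calibrated for more general subsets of the line, and on a half-line its scale is allowed to depend on the true answer. Bounded Gaussian and generalised Gaussian noise are calibrated in [1, 11], with scales that depend on the size of the domain. These papers work within a chosen family of distributions. Our lower bounds cover every noise, but require the same noise to serve all domains and all true answers.

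That conditioning at most doubles $\epsilon$ follows from the analysis of the exponential mechanism [14], and is stated for general mechanisms in [6, 13]. In [6], halving $\epsilon$ is proposed for cases where a sharper value is hard to determine. Corollary 4.5 shows when a change of noise can improve on this rule. Bounding arbitrary noise is also considered in [13], where it is shown to introduce bias.

Under weaker definitions of privacy, Gaussian noise can be bounded at no cost. See [10] for Rényi privacy on boxes. For Gaussian differential privacy on convex sets, this follows from [7]. Gaussian noise is not $\epsilon$-boundable for any $\epsilon$.

Without bounding, optimal scalar noise was found in [5], and $K$-norm noise was introduced in [8]. Ordinary Gumbel noise is widely used for private selection [4], which is a different task. Our proof of Theorem 4.4(i) uses McCann's displacement convexity [12], and follows the idea of his transport proof of the Brunn–Minkowski inequality.

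## 6 Conclusion

Much of the cost of the bounded Laplace mechanism can be avoided by changing the noise. On intervals, two-sided Gumbel noise needs no calibration and is the optimal noise with that property. On convex domains of high dimension, the cost is a factor of $3/2$ for Euclidean sensitivity, while for $\ell_1$ and $\ell_\infty$ sensitivity no noise avoids the factor of $2$. We have not determined the exact constant for the other $\ell_p$ norms, or the optimal noise in a fixed dimension $d\ge2$.

## Appendix

### A.1 Proof of Theorem 3.4

(i) Let $\Phi=-\log g$, and let $F$ be the distribution function of $G$. For $x\ne0$,
$$\Phi'(x)=\operatorname{sign}(x)\,(1-e^{-|x|}\log2).$$
This function is increasing, and $|\Phi'|<1$. Raising either endpoint of an interval cannot lower the conditional mean of an increasing function. Hence, for non-zero $x\in K=[l,u]$,
$$\Phi'(x)-\mathbb E[\Phi'(G)\mid G\in K]\le\Phi'(x)-\mathbb E[\Phi'(G)\mid G\le x]=\Phi'(x)+\frac{g(x)}{F(x)}.$$
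For $x>0$ the right-hand side equals $1$. For $x<0$ the middle expression is less than $1$, since $\Phi'(x)<0$ and $|\Phi'|<1$. Symmetry gives the lower bound $-1$, and Lemma 3.2 applies.

(ii) Now let $F$ be the distribution function of $Z$. Take $D=[-n,u]$, with $n>\epsilon$ an integer and $u>0$ rational, and take $q=0$, $q'=-\epsilon$. For almost every $x\in D$,
$$\frac{f(x)}{F(u)-F(-n)}\le e^\epsilon\,\frac{f(x+\epsilon)}{F(u+\epsilon)-F(-n+\epsilon)}.$$
There are countably many such domains, so for almost every $x>0$ we may let $n\to\infty$ and $u\downarrow x$. This gives
$$\frac{f(x)}{F(x)}\le e^\epsilon\,\frac{f(x+\epsilon)}{F(x+\epsilon)}.$$
Integrating over $x>t\ge0$ gives $-\log F(t)\le-e^\epsilon\log F(t+\epsilon)$.

Let $t$ be a positive multiple of $\epsilon$, and put $s=e^{-t}$. By induction, $F(t)\le F(0)^s$. The same argument for $-Z$ gives $1-F(-t)\le(1-F(0))^s$. By concavity of $a\mapsto a^s$,
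$$\mathbb P(|Z|\le t)\le F(0)^s+(1-F(0))^s-1\le2^{1-s}-1=\mathbb P(|G|\le t).$$

(iii) Apply (ii) with $\epsilon=t$. Equality forces $F(0)=\frac12$ by strict concavity, and then $F(t)=1-F(-t)=2^{-e^{-t}}$. ∎

### A.2 Proof of Lemma 4.2

Under (2), put $s=\|m\|_*\le1$ and $a=\langle m,\theta\rangle_-$. Then $a\le\min\{s,1-s\}\le\frac12$.

For $\ell_2$ we have $\xi=\theta$, so $\|\xi-m\|_2^2\le1+s^2+2a$. This is at most $(1+s)^2$ when $s\le\frac12$, and at most $2+(1-s)^2$ when $s\ge\frac12$. Both bounds are at most $9/4$.

In any norm, $\|\xi+m\|_*\ge\langle\xi+m,\theta\rangle\ge\frac12$. For $1<p<\infty$, the dual of $\ell_p$ is uniformly convex, with a modulus independent of dimension [2]. Applying this to the points $\xi$ and $-m$ of its unit ball gives $\|\xi-m\|_*\le2-\sigma_p$. ∎

### A.3 Proof of Theorem 4.3

Up to a constant, $\Phi(z)=(\|z\|/\gamma-d)_+$. Wherever $\Phi$ is differentiable,
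$$\|\nabla\Phi(z)\|_*\le1/\gamma,\qquad\langle\nabla\Phi(z),z\rangle\ge\gamma d\,\|\nabla\Phi(z)\|_*.$$
Let $K$ be a domain, let $x\in K$ be a point of differentiability, and put $m=\gamma\,\mathbb E[\nabla\Phi(Z)\mid Z\in K]$. Then $\|m\|_*\le1$.

Since $K$ is convex, the field $(z-x)f(z)$ has non-negative outward flux through its boundary. The divergence theorem and Jensen's inequality give
$$d\ \ge\ \mathbb E[\langle\nabla\Phi(Z),Z-x\rangle\mid Z\in K]\ \ge\ d\,\|m\|_*-\langle m,x\rangle/\gamma.\tag{3}$$

If $\|x\|<\gamma d$, then $\nabla\Phi(x)=0$ and (1) holds. Otherwise $\|x\|>\gamma d$. Put $\theta=x/\|x\|$ and $\xi=\gamma\nabla\Phi(x)$, which satisfy the equalities in (2). The inequality in (2) follows from $\|m\|_*\le1$ if $\langle m,\theta\rangle\ge0$, and from (3) if $\langle m,\theta\rangle<0$. Therefore $\|\xi-m\|_*\le\gamma$, which is (1). By Lemma 3.2, $Z$ is boundable.

The variable $\|Z\|/\gamma$ has density proportional to $r^{d-1}e^{-(r-d)_+}$. Let
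$$I_d=\int_0^\infty(1+s/d)^de^{-s}\,ds\ \ge\ \int_0^\infty e^{-s^2/(2d)}\,ds\ \ge\ \sqrt d.$$
Integration by parts shows that the normalising integral is $d^{d-1}I_d$. The first-moment integral is $d^{d+1}/(d+1)+d^dI_d$. Hence
$$\mathbb E\|Z\|=\gamma d\left(1+\frac d{(d+1)I_d}\right)\le\gamma(d+\sqrt d).$$
For $\gamma=3/2$, the mean is below $2d$ when $(d+1)I_d>3d$. This always holds, because $I_d$ increases with $d$ and its first four values are $2,\ \frac52,\ \frac{26}9,\ \frac{103}{32}$. ∎

### A.4 Proof of Theorem 4.4(i)

In this section and the next, $Z$ is $\epsilon$-boundable, $\beta=\mu(B(0,\rho d))$ and $\omega=|B(0,1)|$. We write $a\lesssim a'$ if $a\le(2de^\epsilon)^La'$ for some absolute constant $L$. We need two lemmas.

**Lemma A.1.** *After changing $f$ on a null set,*
$$f(z)\le e^{\|z-z'\|+\epsilon}f(z')\quad\text{for all }z,z'.\tag{4}$$
*Moreover, if a domain $K$ contains $0$, $x$ and $-v$, then*
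$$f(x)\,\mu(K+v)\lesssim e^{\|v\|}f(x+v)\,\mu(K).\tag{5}$$

*Proof.* Divide the segment from $0$ to $-v$ into $\lceil\|v\|/\epsilon\rceil$ equal steps. On any domain $K$ containing it, we obtain
$$\mathbb P(W_0\in A)\le e^{\|v\|+\epsilon}\,\mathbb P(W_{-v}\in A).\tag{6}$$
Letting $K$ increase to $\mathbb R^d$ gives $\mu(A)\le e^{\|v\|+\epsilon}\mu(A+v)$. The version $f(z)=\limsup_{r\to0}\mu(B(z,r))/(\omega r^d)$ therefore satisfies (4). In particular, it is finite and positive everywhere.

Written in terms of densities, (6) gives (5) for almost every $x\in K$. Such points are dense in $K$, so (4) extends (5) to every $x\in K$ at the cost of a factor $e^{2\epsilon}$. ∎

It follows from (4) that
$$\mu(B(z,r))\gtrsim\omega r^df(z)\qquad(r\le2).\tag{7}$$
The next lemma is a corresponding upper bound for convex hulls. Let $\Sigma_0$ be the set of probability vectors in $\mathbb R^4$ whose entries are multiples of $d^{-3}$. Define
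$$s^+=(1-\tfrac1d)s+(0,0,0,\tfrac1d),\qquad\Sigma=\{s^+:s\in\Sigma_0\}.$$
The set $\Sigma$ has at most $(d^3+1)^3\lesssim1$ elements.

**Lemma A.2.** *Let $K$ be the convex hull of four balls $B(z_k,r_k)$, where $\|z_k\|\le8d$, $0\le r_k\le r_4$ and $1\le r_4\le2$. Put $z(s)=\sum_ks_kz_k$ and $r(s)=\sum_ks_kr_k$. Then*
$$\mu(K)\lesssim\omega\max_{s\in\Sigma}\,r(s)^df(z(s)).$$

*Proof.* The set $K$ is the union of the balls $B(z(s),r(s))$ over all probability vectors $s$. Round $s_1,s_2,s_3$ down to multiples of $d^{-3}$ and add the remainder to $s_4$. This does not decrease $r(s)$, and it moves $z(s)$ by at most $48/d^2$. So the balls $B(z(s),r(s)+48/d^2)$, for $s\in\Sigma_0$, cover $K$.

Since $r(s^+)\ge\max\{r(s),1/d\}$, each such ball has volume at most $e^{48}\omega\,r(s^+)^d$. Since $\|z(s^+)-z(s)\|\le16$, it lies within distance $66$ of $z(s^+)$. By (4), its mass is $\lesssim\omega\,r(s^+)^df(z(s^+))$. Now sum over $\Sigma_0$. ∎

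We also use the following result of McCann [12], which is the limit as $n\to\infty$ of the displacement convexity of the integral of the $n$th power of a density.

> If two compactly supported probability measures on $\mathbb R^d$ have densities at most $\Lambda$, then they have a coupling $(X_0,X_1)$ such that $(1-t)X_0+tX_1$ has density at most $\Lambda$ for every $t\in[0,1]$.

*Proof (Theorem 4.4(i)).* Since $2\rho<3$, we can fix $\eta\in(0,1]$, depending only on $\rho$, such that
$$e^{2\rho\eta}<(1+\eta)(1+2\eta).\tag{8}$$
Put $T=1+\eta$. For $s\in\Sigma$, put $\alpha_s=s_2+s_4\le1$ and $t_s=T(s_3+s_4)$.

*Choosing two points.* By (4), $\log f$ varies by at most $3d+\epsilon$ on $B(0,\rho d)$. Split this range into unit intervals and keep the one carrying the most mass. This gives a set $A\subseteq B(0,\rho d)$ and a number $\lambda>0$ with
$$f\ge\lambda\text{ on }A,\qquad\beta\lesssim\lambda|A|\le1.$$

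Apply McCann's result to the uniform measures on $A$ and $-A$. We obtain $X$ and $Y$, each uniform on $A$, such that $\pm(aX-a'Y)$ has density at most $(a+a')^{-d}/|A|$ for all $a,a'>0$. Since $f$ integrates to $1$, the same quantity bounds $\mathbb Ef(\pm(aX-a'Y))$. Markov's inequality and a union bound now give points $x,y\in A$ with
$$f\big((1+\eta)x-\eta y\big)\lesssim\frac{(1+2\eta)^{-d}}{|A|},\tag{9}$$
$$f\big(t_sy-(t_s-\alpha_s)x\big)\lesssim\frac{t_s^{-d}}{|A|}\quad\text{for all }s\in\Sigma\text{ with }t_s>1.\tag{10}$$
In (10) we used $2t_s-\alpha_s\ge t_s$.

*Choosing the domain.* Put $w=y-x$ and $v=-\eta w$. Let $K$ be the convex hull of $\{0\}$, $\{x\}$, $B(Tw,T)$ and $B(x+Tw,T)$. Equivalently,
$$K=\bigcup_{0\le\alpha\le1,\ 0\le t\le T}B(\alpha x+tw,\,t).$$
This domain contains $0$, $x$ and $-v$. Also,
$$K+v\supseteq B(\alpha x+tw,\,t+\eta)\quad\text{for all }\alpha,t\in[0,1].\tag{11}$$
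By Lemma A.2, there is $s\in\Sigma$ with $\mu(K)\lesssim\omega\,t_s^df(\alpha_sx+t_sw)$.

If $t_s\le1$, then $t_s+\eta\ge(1+\eta)t_s$. So (7) and (11) give $\mu(K+v)\gtrsim(1+\eta)^d\mu(K)$.

If $t_s>1$, then (10) gives $\mu(K)\lesssim\omega/|A|$. Taking $\alpha=t=1$ in (11) and using (7) gives $\mu(K+v)\gtrsim\omega(1+\eta)^d\lambda$.

In both cases,
$$\mu(K+v)\gtrsim\lambda|A|\,(1+\eta)^d\,\mu(K).$$

*Applying privacy.* Since $x+v=(1+\eta)x-\eta y$ and $f(x)\ge\lambda$, (9) gives
$$f(x)\gtrsim\lambda|A|\,(1+2\eta)^d\,f(x+v).$$
Insert the last two bounds into (5), and use $\|v\|\le2\rho\eta d$. We find
$$\beta^2\lesssim(\lambda|A|)^2\lesssim\left(\frac{e^{2\rho\eta}}{(1+\eta)(1+2\eta)}\right)^d.$$
By (8), this proves the claim. ∎

### A.5 Proof of Theorem 4.4(ii)

Let $0<\rho<2$. In this section, $X$ and $Y$ are independent, each with the law of $Z$ conditioned on $B(0,\rho d)$.

**Lemma A.3.** *For $1\le i\le d$, let $v_i:\mathbb R^2\to\mathbb R$ be Lipschitz, non-decreasing in its first argument and non-increasing in its second. Put $v(x,y)=(v_i(x_i,y_i))_i$ and $\Gamma_i=\partial_1v_i-\partial_2v_i\ge0$. If $\|v\|\le2d$ everywhere, then*
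$$\beta^2\exp\mathbb E\Big[\sum_i\log\big(1+\Gamma_i(X_i,Y_i)\big)-\|v(X,Y)\|\Big]\lesssim1.$$

*Proof.* Given $x,y\in B(0,\rho d)$, write $v=v(x,y)$. Let $K$ be the convex hull of $\{0\}$, $\{x\}$, $\{-v\}$ and $B(y-v,1)$. Then $K+v\supseteq B(y,1)$. By (5), (7) and Lemma A.2,
$$f(x)f(y)e^{-\|v\|}\lesssim\sum_{s\in\Sigma}s_4^d\,f(x+v)\,f\big(s_2x+s_4y-(s_3+s_4)v\big).\tag{12}$$

Fix $s\in\Sigma$, recall that $s_4>0$, and put $\nu=(s_2+s_3+s_4)/s_4\ge1$. Consider the Lipschitz map
$$(x,y)\mapsto(x',y')=(x+v,\ y-\nu v).$$
The summand in (12) equals $s_4^df(x')f(s_2x'+s_4y')$, which is a probability density in $(x',y')$.

The map acts separately on each pair $(x_i,y_i)$ and preserves $\nu x_i+y_i$. On a line where this quantity is constant, $x_i'$ is strictly increasing in $x_i$. Hence the map is injective. Almost everywhere, its Jacobian is
$$\prod_i(1+\partial_1v_i-\nu\,\partial_2v_i)\ \ge\ J:=\prod_i(1+\Gamma_i).$$

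Multiply (12) by $J$ and integrate over $B(0,\rho d)^2$. By the change of variables formula, each summand contributes at most $1$. Thus $\beta^2\,\mathbb E[Je^{-\|v\|}]\lesssim1$, and Jensen's inequality completes the proof. ∎

*Proof (Theorem 4.4(ii)).* For each $\eta>0$, we construct Lipschitz functions $v_i$, monotone as in Lemma A.3, such that
$$\mathbb E\Big[\sum_i\Gamma_i-\|v\|\Big]\ge c_1\eta d,\qquad\Gamma_i\le c_2\eta,\qquad\|v\|\le c_2\eta d.\tag{13}$$
Here $c_1,c_2>0$ depend only on $\rho$. This suffices. For $\eta\le2/c_2$, Lemma A.3 and the inequality $\log(1+\Gamma)\ge\Gamma-\Gamma^2/2$ give
$$\beta^2\lesssim\exp\big(-(c_1\eta-c_2^2\eta^2/2)\,d\big),$$
and we take $\eta$ small.

*The norm $\ell_\infty$.* Put $h=(2-\rho)d$ and $\phi(t)=2\int_0^t(1-|s|)_+\,ds\in[-1,1]$. Define
$$v_i(x_i,y_i)=\eta d\,\phi\big((x_i-y_i)/h\big).$$
Then $\|v\|_\infty\le\eta d$ and
$$\Gamma_i=\frac{4\eta d}{h^2}\,(h-|x_i-y_i|)_+\le\frac{4\eta}{2-\rho}.$$
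The function $P_i(t)=\mathbb P(t\le X_i\le t+h)$ has integral $h$. It vanishes outside an interval of length $2\rho d+h=(2+\rho)d$. By independence and the Cauchy–Schwarz inequality,
$$\mathbb E(h-|X_i-Y_i|)_+=\int P_i(t)^2\,dt\ge\frac{h^2}{(2+\rho)d}.$$
So $\mathbb E\Gamma_i\ge4\eta/(2+\rho)$, and (13) holds with $c_1=(2-\rho)/(2+\rho)$.

*The norm $\ell_1$.* Put $\tau=(2-\rho)/8$. Since $\sum_i\mathbb E|X_i|\le(2-8\tau)d$, at least $\tau d/2$ coordinates satisfy $\mathbb E|X_i|\le2-7\tau$. We call these coordinates *good*, and set $v_i=0$ on the others.

For a good coordinate, let $m_i$ be a median of $X_i$, so that $\mathbb E|X_i-m_i|\le2-7\tau$. Define
$$\psi(t)=\min\{(t+\tau)_+,\ 2/\tau+\tau\},\qquad v_i(x_i,y_i)=\eta\,\psi(x_i-m_i)\,\psi(m_i-y_i).$$
Let $M_\pm=\mathbb E\psi(\pm(X_i-m_i))$ and $M=M_++M_-$. Since $\tau\le\psi(t)+\psi(-t)\le|t|+2\tau$, we have $\tau\le M\le2-5\tau$.

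The law of $X_i$ has no atoms, so Markov's inequality gives
$$\mathbb E\psi'(\pm(X_i-m_i))\ge\mathbb P\big(0<\pm(X_i-m_i)<2/\tau\big)\ge\tfrac12-\tau.$$
By independence, $\mathbb E\Gamma_i\ge\eta(\frac12-\tau)M$ and $\mathbb E|v_i|=\eta M_+M_-\le\eta M^2/4$. Therefore
$$\mathbb E\big[\Gamma_i-|v_i|\big]\ge\eta M\Big(\frac12-\tau-\frac{2-5\tau}4\Big)\ge\frac{\eta\tau^2}4.$$
Summing over the good coordinates gives the first part of (13), with $c_1=\tau^3/8$. The other two parts hold because $0\le\psi\le2/\tau+\tau$ and $0\le\psi'\le1$. ∎
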